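# Characterizing the Value of Information in Two-State Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sato and Shimizu (2025) call one information structure *more socially valuable* than another if every agent in a sequential social learning model weakly prefers it, whatever the decision problem and the equilibria. For two states and finitely many signals, we characterize this relation by a recursion that involves only the signal probabilities. Outside an explicit knife-edge class of pairs, only finitely many agents need to be checked, and the long-run version of the relation has a closed form. The sufficient condition of Sato and Shimizu is the case in which no agent needs to be checked. We show that this condition is not necessary in general and identify exactly the structures against which it is necessary. We also show that two-action problems do not suffice to verify the relation.

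## 1 Introduction

Blackwell's (1953) theorem turns a statement about all decision problems into a statement about signal probabilities. One can therefore tell whether every decision maker prefers one source of information to another by inspecting the two sources.

Sato and Shimizu (2025), henceforth SS, study the same comparison for agents who act in sequence and observe earlier actions. They call $\pi$ more socially valuable than $\pi'$ if all agents weakly prefer $\pi$ in all decision problems and all equilibria. Their Theorem 1 shows that this holds exactly when every equilibrium under $\pi$ does as well as direct observation of past signals under $\pi'$. That criterion still ranges over decision problems and equilibria. Their Theorem 2 gives a sufficient condition on the signals: some mixture of full and no information lies between $\pi$ and $\pi'$ in the Blackwell order. They leave open whether this condition is necessary, whether two-action problems suffice in their criterion, and how to characterize the relation from the signals alone.

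Our main question is the last of these: *What must the signal probabilities satisfy for every agent to be better off?* We work in the model of SS, with two states and finitely many signals. Proposition 1 computes the worst equilibrium loss of each agent by a recursion. Theorem 1 shows that if a mixture of full and no information lies between $k$ draws from $\pi$ and $k$ draws from $\pi'$, then the first $k-1$ agents decide the comparison. It also shows that such a $k$ must exist whenever $\pi$ is more socially valuable, unless the pair belongs to an explicit knife-edge class. Theorem 2 of SS is the case $k=1$.

We next ask: *How far is the condition of SS from being necessary?* By Corollary 2, it is necessary against a given $\pi'$ if and only if the inconclusive signals of $\pi'$ all weakly favor the same state. Theorem 2 gives a weaker sufficient condition that avoids the recursion and is exact for several classes of structures. To illustrate, let $\pi'$ be a symmetric binary signal with error probability $p\in(0,1/2)$. Let $\pi$ reveal the state with probability $\lambda$ and otherwise draw from $\pi'$. SS show that $\lambda\ge 1-2p$ suffices. The exact condition is
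$$\lambda\ge 1-\sqrt{p(3-2p)}.$$
At $p=0.1$, the threshold falls from $0.8$ to about $0.471$.

Section 4 considers weaker comparisons. Theorem 3 determines in closed form, outside the same knife-edge class, when all sufficiently late agents prefer $\pi$. Proposition 3 shows that any given agent can be the only one who objects to $\pi$, so the number of agents in Theorem 1 cannot be reduced in general. Proposition 4 gives a pair that satisfies the criterion of SS in every two-action problem and violates it in a three-action problem.

### 1.1 Related Literature

The model goes back to Banerjee (1992), Bikhchandani et al. (1992), and Smith and Sørensen (2000). The closest work is SS, from which we take three ideas: duplicating actions so that they carry messages, using cascades that only a conclusive signal can break, and comparing such cascades with large-deviation rates. SS make the last comparison for a symmetric family in their Example 2. Our bound on successive losses is a form of the imitation argument in their Lemma 8, and of the improvement principle in Banerjee and Fudenberg (2004) and Acemoglu et al. (2011). Noguchi et al. (2026) also compare finite-period payoffs, but across networks rather than information structures.

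A second strand compares repeated samples (Moscarini and Smith, 2002; Azrieli, 2014; Mu et al., 2021). For generic bounded experiments, Mu et al. show that dominance in large samples is determined by the whole family of Rényi divergences. Our long-run criterion needs only the coefficient of Chernoff (1952) and the overlap of the two signal distributions. The overlap is also known as the Doeblin coefficient; see Makur and Singh (2023) for its relation to erasure channels, which are mixtures of full and no information.

Two further tools are standard. The decomposition of a two-state problem into two-action problems is classical (see Torgersen, 1991). Each step of our recursion is a constrained concavification in the spirit of Kamenica and Gentzkow (2011). Lorecchio (2022) studies dynamic persuasion of social learners.

## 2 Model

The state is $\omega\in\Omega=\{L,H\}$, and $H$ has prior probability $\mu_0\in(0,1)$. A decision problem $\mathcal D=(A,u)$ consists of a finite action set and a payoff function $u:A\times\Omega\to\mathbb R$. An information structure is a map $\pi:\Omega\to\Delta(S)$ with $S$ finite. We discard signals that have probability zero in both states.

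Agents $i=1,2,\dots$ face the same decision problem. Agent $i$ sees all earlier actions and her own conditionally independent draw from $\pi$, and she uses a strategy $\sigma_i:A^{i-1}\times S\to\Delta(A)$. A profile $\sigma$ is a Bayes–Nash equilibrium exactly when, at each history and signal of positive probability, only actions that are optimal at the posterior are played. Let $V_i^{\mathcal D}(\pi,\sigma)$ be agent $i$'s expected payoff. Let $\pi^{\otimes i}$ consist of $i$ conditionally independent draws from $\pi$, and let $\overline V_i^{\mathcal D}(\pi)$ be the optimal payoff from observing it. We write $\succsim_B$ for the Blackwell order.

**Definition 1.** Agent $i$ *prefers* $\pi$ to $\pi'$ if $V_i^{\mathcal D}(\pi,\sigma)\ge V_i^{\mathcal D}(\pi',\sigma')$ for every $\mathcal D$, every equilibrium $\sigma$ under $(\mathcal D,\pi)$, and every equilibrium $\sigma'$ under $(\mathcal D,\pi')$. We write $\pi\succsim_S\pi'$ if all agents prefer $\pi$, and $\pi\succsim_{ES}\pi'$ if all but finitely many do.

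These are the relations that SS call *more socially valuable* and *eventually more socially valuable*.

Write $P(s)=\pi(s|H)$ and $Q(s)=\pi(s|L)$. A signal is *inconclusive* if $P(s)Q(s)>0$. Let $S^\circ$ be the set of inconclusive signals, and put
$$\Lambda=\Big\{\frac{P(s)}{Q(s)}:s\in S^\circ\Big\},\qquad \varepsilon_H=P(S^\circ),\qquad \varepsilon_L=Q(S^\circ),\qquad \varepsilon=\max\{\varepsilon_H,\varepsilon_L\}.$$
Primes denote the same objects for $\pi'$. We call $\pi'$ *two-sided* if $\Lambda'$ contains a number above $1$ and a number below $1$.

An agent's *loss* is the full-information expected payoff minus her own. In the *test problem* with weights $x,y>0$, there are two actions. Action $0$ costs $x/\mu_0$ in state $H$, action $1$ costs $y/(1-\mu_0)$ in state $L$, and the other payoffs are zero. The minimal loss from observing $\pi^{\otimes i}$ in this problem is
$$R_i(x,y)=\sum_{\mathbf s\in S^i}\min\{xP^{\otimes i}(\mathbf s),\,yQ^{\otimes i}(\mathbf s)\}.$$
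We use this formula on all of $\mathbb R_+^2$ and set $R_0(x,y)=\min\{x,y\}$. Each $R_i$ is concave, nondecreasing, and homogeneous of degree one. Only sequences of inconclusive signals contribute to it.

Finally, we attach the following quantities to $\pi'$:
$$\kappa_k=R'_k(1,1),\qquad \phi(t)=\sum_{s\in S'^\circ}P'(s)^tQ'(s)^{1-t},\qquad \rho=\min_{t\in[0,1]}\phi(t).$$
Here $\kappa_k$ is the overlap of the two distributions of $k$ draws, and $\rho$ is the Chernoff coefficient. Note that $\phi(0)=\varepsilon'_L$ and $\phi(1)=\varepsilon'_H$. When $\Lambda'\neq\emptyset$, let $\beta=\log(\max\Lambda'/\min\Lambda')$.

## 3 Results

A *mixture of full and no information* reveals the state with a state-independent probability in $[0,1]$ and otherwise reveals nothing. By Proposition 2 of SS, such a mixture lies between $\pi$ and $\pi'$ in the Blackwell order if and only if $\varepsilon\le\kappa_1$. Their Theorem 2 thus says that $\varepsilon\le\kappa_1$ implies $\pi\succsim_S\pi'$.

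To obtain an exact condition, we first describe how badly an equilibrium can perform. For a kernel $\gamma$ from $S$ to a finite set of messages, let
$$P_\gamma(m)=\sum_s\gamma(m|s)P(s),\qquad Q_\gamma(m)=\sum_s\gamma(m|s)Q(s).$$
Call $\gamma$ *admissible at* $(x,y)$ if no message is sent both after a signal with $xP(s)>yQ(s)$ and after a signal with $xP(s)<yQ(s)$. Define $W_0(x,y)=\min\{x,y\}$ and
$$W_i(x,y)=\max_\gamma\ \sum_{m=1}^{|S|}W_{i-1}\big(xP_\gamma(m),\,yQ_\gamma(m)\big),\tag{1}$$
where $\gamma$ ranges over kernels with $|S|$ messages that are admissible at $(x,y)$. Inequalities between functions are meant pointwise on $\mathbb R^2_+$.

**Proposition 1.** *Agent $i$ prefers $\pi$ to $\pi'$ if and only if $W_i\le R'_i$.*

The loss in any decision problem is a sum of losses in test problems, one for each cutoff belief. An optimal action reveals on which side of each cutoff the agent's posterior lies, so it is an admissible message for each of these test problems. Conversely, any admissible message can be sent through a choice among duplicate actions. Recursion (1) selects the messages that are worst for agent $i$.

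Proposition 1 leaves infinitely many agents to check. Define the *horizon*
$$N=\inf\{k\ge1:\varepsilon^k\le\kappa_k\},$$
with $\inf\emptyset=\infty$. Equivalently, $N$ is the least $k$ such that a mixture of full and no information lies between $\pi^{\otimes k}$ and $\pi'^{\otimes k}$.

**Definition 2.** The pair $(\pi,\pi')$ is *exceptional* if $\pi'$ is two-sided and
$$\varepsilon_L<\varepsilon_H=\rho=\varepsilon'_L\qquad\text{or}\qquad\varepsilon_H<\varepsilon_L=\rho=\varepsilon'_H.$$

A pair is not exceptional if $\varepsilon\ne\rho$ or if $\varepsilon_H=\varepsilon_L$. Nor is it exceptional if $\varepsilon'_H=\varepsilon'_L$, because $\phi$ is strictly convex when $\pi'$ is two-sided. The last case covers every $\pi'$ without conclusive signals.

**Theorem 1 (Characterization).**

1. *For every pair, $\pi\succsim_S\pi'$ if and only if $W_i\le R'_i$ for all $1\le i<N$.*
2. *For a pair that is not exceptional, $\pi\succsim_S\pi'$ implies $N<\infty$. For such a pair, therefore, $\pi\succsim_S\pi'$ if and only if there are $k\ge1$ and a mixture of full and no information $\pi''$ such that*
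$$\pi^{\otimes k}\succsim_B\pi''\succsim_B\pi'^{\otimes k}\qquad\text{and}\qquad W_i\le R'_i\ \text{ for } i=1,\dots,k-1.$$
3. *If $\varepsilon>\rho$, then $\pi\succsim_S\pi'$ fails. If $0<\varepsilon<\rho$, then*
$$N\le1+\left(\frac{\beta}{4\log(\rho/\varepsilon)}\right)^2.$$

Part 1 rests on two multiplicative bounds. Under $\pi$, adding $k$ agents multiplies the worst loss by at most $\varepsilon^k$. Under $\pi'$, adding $k$ observed signals multiplies the minimal loss by at least $\kappa_k$. Hence a preference for $\pi$ passes from agent $i$ to agent $i+N$. Part 2 holds because some decision problems produce a cascade in which the loss is proportional to $\varepsilon^i$.

For fixed $i$, the inequality $W_i\le R_i'$ is a first-order statement about finitely many real variables. By Tarski's (1951) decision procedure, Theorem 1 therefore yields a terminating algorithm for all pairs with rational probabilities and $\varepsilon\neq\rho$.

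When $N\le2$, at most the first agent needs checking, and her preference is the Blackwell order.

**Corollary 1.** *If $\varepsilon^2\le\kappa_2$, then $\pi\succsim_S\pi'$ if and only if $\pi\succsim_B\pi'$.*

This lets us settle the converse of Theorem 2 of SS.

**Corollary 2.** *Fix $\pi'$. If $\pi'$ is not two-sided, then $\pi\succsim_S\pi'$ if and only if $\varepsilon\le\kappa_1$. If $\pi'$ is two-sided, then some $\pi$ satisfies $\pi\succsim_S\pi'$ and $\varepsilon>\kappa_1$.*

The recursion can often be avoided at longer horizons too. Consider the finitely many inequalities
$$\varepsilon^{i-1}R_1(1,\ell)\le R'_i(1,\ell)\qquad\text{for all }\ell\in\Lambda.\tag{2}$$

**Theorem 2 (Explicit condition).** *If (2) holds for $i$, then agent $i$ prefers $\pi$ to $\pi'$. The converse holds in each of the following cases:*

- *(a) $|\Lambda|\le1$;*
- *(b) $\varepsilon_H=\varepsilon_L$ and $|\Lambda|=2$;*
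- *(c) $\varepsilon_H=\varepsilon_L>0$ and $\Lambda\subseteq[\varepsilon,1/\varepsilon]$.*

*Consequently, (2) for all $1\le i<N$ is always sufficient for $\pi\succsim_S\pi'$, and it is necessary in cases (a)–(c).*

These cases place no restriction on $\pi'$. Case (c) covers any structure without conclusive signals once it is mixed with enough full information.

**Example 1.** Let $\pi$ reveal the state with probability $\lambda<1$ and otherwise give a symmetric binary signal with error probability $p\in(0,1/2)$. Define $\pi'$ in the same way from $\lambda'$ and $p'$. In their Example 2, SS obtain the sufficient condition $1-\lambda\le2(1-\lambda')p'$ and the necessary condition $1-\lambda\le2(1-\lambda')\sqrt{p'(1-p')}$.

Case (b) applies, and by symmetry the two inequalities in (2) coincide. Let
$$F_i(x,y)=\sum_{j=0}^i\binom ij\min\{x(1-p')^j(p')^{i-j},\ y(p')^{j}(1-p')^{i-j}\}.$$
Then
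$$\pi\succsim_S\pi'\iff\frac{1-\lambda}{1-\lambda'}\le\inf_{i\ge1}F_i\Big(1,\frac{1-p}{p}\Big)^{1/i}.$$

Suppose now that $p=p'$. Put $q=1-p$ and $B_i=F_i(1,q/p)=F_i(p,q)/p$. Conditioning on two signals and using symmetry, homogeneity, and monotonicity, we get
$$F_{i+2}(p,q)=pqF_i(q,p)+2pqF_i(p,q)+F_i(p^3,q^3)\ge(3pq+p^2)F_i(p,q).$$
Since $B_0=B_1=1$ and $B_2=3pq+p^2<1$, it follows that $B_i\ge B_2^{i/2}$ for all $i$. The infimum is attained at $i=2$, and
$$\pi\succsim_S\pi'\iff1-\lambda\le(1-\lambda')\sqrt{p(3-2p)}.$$
This threshold lies strictly between the two bounds above. ∎

## 4 Weaker Comparisons

### 4.1 Long-Run Comparison

If early agents are ignored, the recursion is not needed for non-exceptional pairs.

**Theorem 3.** *For a pair that is not exceptional, the following are equivalent:*

- *(a) $\pi\succsim_{ES}\pi'$;*
- *(b) infinitely many agents prefer $\pi$ to $\pi'$;*
- *(c) $N<\infty$;*
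- *(d) $\varepsilon<\rho$ or $\varepsilon\le\kappa_1$.*

For such pairs, $\pi$ enters the long-run comparison only through the probability of its conclusive signals. The implication from (d) to (a) can also be obtained from Proposition 5 of SS and Chernoff's theorem. The new part is necessity.

For exceptional pairs, we may exchange the states so that the first alternative in Definition 2 holds. Then $\phi$ is minimized at $0$, so the number
$$d=\frac1\rho\sum_{s\in S'^\circ}Q'(s)\log\frac{P'(s)}{Q'(s)}$$
is nonnegative. When it is positive, finitely many agents again decide whether $\pi\succsim_S\pi'$.

**Proposition 2.** *Suppose that $\varepsilon_L<\varepsilon_H=\rho=\varepsilon'_L$ and $d>0$, and let $\theta=\varepsilon_H/\varepsilon_L$. Then agent $i$ prefers $\pi$ to $\pi'$ whenever*
$$i\ge\max\Big\{\frac{2\log\theta}{d},\ \frac{\theta\beta^2}{(\theta-1)d^2}\Big\}.$$

Exceptional pairs must be excluded from part 2 of Theorem 1 and from Theorem 3. Example 2 in Appendix A.4 gives one with $\pi\succsim_S\pi'$ and $N=\infty$.

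### 4.2 Fewer Agents

One might hope that $\succsim_B$ and $\succsim_{ES}$ together imply $\succsim_S$, perhaps after checking a fixed number of additional agents. The next result rules this out.

**Proposition 3.** *For every $k\ge1$, there is a pair with $N=k+1$ and at most five signals in each structure such that agent $k$ is the only agent who does not prefer $\pi$ to $\pi'$.*

### 4.3 Two-Action Problems

Theorem 1 of SS states that $\pi\succsim_S\pi'$ if and only if
$$V_i^{\mathcal D}(\pi,\sigma)\ge\overline V_i^{\mathcal D}(\pi')\quad\text{for all agents } i \text{ and all equilibria }\sigma\text{ under }(\mathcal D,\pi)\tag{3}$$
holds for every $\mathcal D$. They ask whether test problems suffice. This is so for horizons up to three, but not in general.

**Proposition 4.** *If $N\le3$ and (3) holds for every two-action problem, then $\pi\succsim_S\pi'$. There is a pair with $N=4$ for which (3) holds for every two-action problem and fails for a three-action problem.*

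In the counterexample, the third action lets agent 1 show whether her favorable signal is conclusive. If it is not, agent 2 may overturn her choice and start a cascade in the opposite direction. That cascade is corrected more slowly, which harms agent 3.

## 5 Conclusion

With two states and finitely many signals, the relation $\succsim_S$ is determined by recursion (1). For non-exceptional pairs, it reduces to a closed-form long-run condition and a check of the first $N-1$ agents. The converse of the sufficient condition of SS fails against every two-sided structure, and two-action problems do not suffice in their criterion.

Some questions remain. For exceptional pairs with $d=0$, part 1 of Theorem 1 still characterizes $\succsim_S$, but we have no general bound on the number of agents to check. We have not characterized the weak order of SS, which allows the equilibrium under $\pi$ to be selected. Finally, the decomposition into test problems is specific to two states.

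## Appendix A: Omitted Proofs

### A.1 Preliminaries

**Lemma 1.**

1. *The maximum in (1) is attained, and $W_i$ is nonnegative and homogeneous of degree one.*
2. *If $\gamma$ has any finite number of messages and is admissible at $(x,y)$, then $\sum_mW_{i-1}(xP_\gamma(m),yQ_\gamma(m))\le W_i(x,y)$.*
3. *$W_1=R_1$, and $W_{i+1}\le\varepsilon W_i$ for all $i\ge0$.*
4. *$R'_{i+k}\ge\kappa_kR'_i$ for all $i\ge0$ and $k\ge1$. In particular, $\kappa_{i+k}\ge\kappa_i\kappa_k$, and $\varepsilon^k\le\kappa_k$ implies $W_k\le R'_k$.*

*Proof of Lemma 1.* (1) Put $\delta(s)=xP(s)-yQ(s)$. Admissibility means that
$$\gamma(m|s)\gamma(m|\tilde s)\delta(s)\delta(\tilde s)\ge0\quad\text{for all }m,s,\tilde s.$$
The admissible kernels therefore form a correspondence with closed graph and values in a compact set. The values are nonempty because the identity kernel is admissible. If $W_{i-1}$ is upper semicontinuous, then the maximum is attained and $W_i$ is upper semicontinuous. Nonnegativity and homogeneity also follow by induction, since positive scaling of $(x,y)$ preserves admissibility.

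(2) Discard messages that are never sent. The vectors $\tau\ge0$ with $\sum_m\tau_m\gamma(m|s)=1$ for all $s$ form a compact polytope containing $(1,\dots,1)$. Each such $\tau$ defines an admissible kernel $\tau_m\gamma(m|s)$. By homogeneity, its objective value is linear in $\tau$ and is maximized at a vertex. There are $|S|$ equality constraints, so a vertex has at most $|S|$ positive coordinates. The corresponding kernel is feasible in (1).

(3) For every admissible $\gamma$ and every $m$,
$$\min\{xP_\gamma(m),yQ_\gamma(m)\}=\sum_s\gamma(m|s)\min\{xP(s),yQ(s)\}.$$
Summing over $m$ gives $W_1=R_1$. Moreover,
$$R_1(x,y)\le\min\{x\varepsilon_H,y\varepsilon_L\}\le\varepsilon W_0(x,y).\tag{4}$$
If $W_i\le\varepsilon W_{i-1}$, substitution into (1) gives $W_{i+1}\le\varepsilon W_i$.

(4) For nonnegative numbers, $\min\{ab,a'b'\}\ge\min\{a,a'\}\min\{b,b'\}$. Apply this to the first $i$ and the last $k$ signals, and sum. For the last claim, $W_k\le\varepsilon^kW_0\le\kappa_kR'_0\le R'_k$. ∎

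The first part of the next lemma is the cascade calculation in Lemma 3 of SS, in our notation.

**Lemma 2.**

1. *Let $i\ge1$. If $x\ell\le y$ for all $\ell\in\Lambda$, then $W_i(x,y)\ge x\varepsilon_H^i$. If $x\ell\ge y$ for all $\ell\in\Lambda$, then $W_i(x,y)\ge y\varepsilon_L^i$.*
2. *Let $x,y>0$. Suppose that $\gamma:S\to\Delta(\{0,1\})$ sends $0$ only when $xP(s)\le yQ(s)$ and sends $1$ only when $xP(s)\ge yQ(s)$. Then*
$$xP_\gamma(0)\le\varepsilon_L\,yQ_\gamma(0),\qquad yQ_\gamma(1)\le\varepsilon_H\,xP_\gamma(1).$$

*Proof of Lemma 2.* By symmetry, it suffices to prove the first claim of each part.

(1) Under the hypothesis, $W_1(x,y)=R_1(x,y)=x\varepsilon_H$. The kernel that reports only whether $Q(s)=0$ is admissible, so $W_i(x,y)\ge W_{i-1}(x\varepsilon_H,y)$. The pair $(x\varepsilon_H,y)$ again satisfies the hypothesis, and induction gives the claim.

(2) Let $w=\sum_{s\in S^\circ}\gamma(0|s)Q(s)$. Signals conclusive for $H$ never send $0$, so $xP_\gamma(0)\le yw$. Signals conclusive for $L$ always send $0$, so $Q_\gamma(0)=w+1-\varepsilon_L$. Finally, $w\le\varepsilon_L$ implies $w\le\varepsilon_L(w+1-\varepsilon_L)$. ∎

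The following estimates use the usual exponential change of measure. Suppose that $\Lambda'\ne\emptyset$, and let $t$ minimize $\phi$ on $[0,1]$. Draw $s\in S'^\circ$ with probability $P'(s)^tQ'(s)^{1-t}/\rho$, and put $X=\log(P'(s)/Q'(s))$. Let $Z_k$ be the sum of $k$ independent copies of $X$. Direct substitution gives
$$R'_k(1,y)=\rho^k\,\mathbb E\big[\min\{e^{(1-t)Z_k},\,ye^{-tZ_k}\}\big].\tag{5}$$

**Lemma 3.** *Suppose that $\Lambda'\neq\emptyset$, and fix $y>0$.*

1. *$R'_k(1,y)\le y^{1-t}\rho^k$.*
2. *$\kappa_k\ge\rho^k\exp(-\beta\sqrt k/4)$.*
3. *If $\pi'$ is two-sided and $t>0$, then $R'_k(1,y)<\rho^k$ for all sufficiently large $k$.*

*Proof of Lemma 3.* (1) Apply $\min\{a,b\}\le a^tb^{1-t}$ in (5).

(2) Write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. At $y=1$, the integrand in (5) is $\exp(-tZ_k^+-(1-t)Z_k^-)$. The derivative of $\phi$ at $t$ is $\rho\,\mathbb EX$. Hence $\mathbb EX\le0$ if $t>0$, and $\mathbb EX\ge0$ if $t<1$. With $Y=Z_k-\mathbb EZ_k$, this gives
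$$t\,\mathbb EZ_k^++(1-t)\mathbb EZ_k^-\le t\,\mathbb EY^++(1-t)\mathbb EY^-=\tfrac12\mathbb E|Y|\le\tfrac12\sqrt{k\operatorname{Var}X}.$$
Since $X$ lies in an interval of length $\beta$, its variance is at most $\beta^2/4$. Jensen's inequality gives the claim.

(3) Suppose that $0<t<1$. Then $X$ has mean zero and positive variance, so $|Z_k|\to\infty$ in probability by the central limit theorem. The integrand in (5) is bounded and tends to zero as $|Z_k|\to\infty$. Its expectation therefore tends to zero.

If $t=1$, the integrand is $\min\{1,ye^{-Z_k}\}$. It is below $1$ with positive probability once $(\max\Lambda')^k>y$. ∎

### A.2 Proofs of Proposition 1, Theorem 1, and Corollaries 1 and 2

*Proof of Proposition 1.* Given a strategy profile under $\pi$, let $p_h$ and $q_h$ be the probabilities of history $h$ in states $H$ and $L$.

*Sufficiency.* Fix $\mathcal D$, and define the weighted regrets
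$$r(a,H)=\mu_0\big[\max_bu(b,H)-u(a,H)\big],\qquad r(a,L)=(1-\mu_0)\big[\max_bu(b,L)-u(a,L)\big].$$
An observation with probabilities $p$ in state $H$ and $q$ in state $L$ contributes
$$G(p,q)=\min_a\,[p\,r(a,H)+q\,r(a,L)]$$
to the loss of an agent who acts optimally.

The function $g(z)=G(z,1-z)$ is concave, piecewise affine, and zero at $0$ and $1$. Let its interior kinks be $z_j$, and let its slope fall by $c_j>0$ at $z_j$. Then
$$g(z)=\sum_jc_j\min\{(1-z_j)z,\ z_j(1-z)\},$$
because the difference between the two sides is affine and vanishes at both endpoints. Set $x_j=c_j(1-z_j)$ and $y_j=c_jz_j$. By homogeneity,
$$G(p,q)=\sum_j\min\{x_jp,y_jq\}.\tag{6}$$

Fix an equilibrium $\sigma$ under $\pi$, a history $h$ of length $n$, and an index $j$. We claim that $\sigma_{n+1}(\cdot|h,\cdot)$ is admissible at $(x_jp_h,y_jq_h)$. The points $z$ at which an action $a$ attains $g(z)$ form an interval on which $g$ is affine. That interval lies weakly on one side of $z_j$. If $a$ is played at a pair $(h,s)$ of positive probability, then
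$$z=\frac{p_hP(s)}{p_hP(s)+q_hQ(s)}$$
belongs to that interval, and $x_jp_hP(s)-y_jq_hQ(s)$ has the sign of $z-z_j$. At pairs of probability zero, this difference is zero. The claim follows.

By Lemma 1(2), the sum $\sum_{h\in A^n}W_{i-n}(x_jp_h,y_jq_h)$ is therefore nonincreasing in $n\in\{0,\dots,i-1\}$. By (6) and $W_1=R_1$, agent $i$'s loss is
$$\sum_j\sum_{h\in A^{i-1}}W_1(x_jp_h,y_jq_h)\le\sum_jW_i(x_j,y_j)\le\sum_jR'_i(x_j,y_j).$$
By (6) again, the last sum is the minimal loss from observing $\pi'^{\otimes i}$. This is at most agent $i$'s loss in any equilibrium under $\pi'$, because her action is a garbling of the first $i$ signals.

*Necessity.* Both functions vanish on the axes, so let $x,y>0$. Take a finite set $M$ containing $S'$ and $\{1,\dots,|S|\}$. Let $A=\{0,1\}\times M$, and give $(e,m)$ the payoff of action $e$ in the test problem with weights $(x,y)$.

Under $\pi'$, let each agent choose $e$ optimally and set $m$ equal to her signal, as in SS. This is an equilibrium, and agent $i$'s loss is $R'_i(x,y)$.

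Under $\pi$, define strategies recursively. At a history $h$ of length $n<i$, agent $n+1$ draws $m$ from a kernel that attains $W_{i-n}(xp_h,yq_h)$. She plays $(1,m)$ if $xp_hP(s)\ge yq_hQ(s)$ for every signal $s$ that sends $m$, and $(0,m)$ otherwise. Admissibility makes this action optimal. Agents after $i$ use any best responses.

In this equilibrium, $\sum_{h\in A^n}W_{i-n}(xp_h,yq_h)$ is constant in $n\in\{0,\dots,i-1\}$, so agent $i$'s loss is $W_i(x,y)$. If she prefers $\pi$, then $W_i(x,y)\le R'_i(x,y)$. ∎

**Lemma 4.** *Suppose that infinitely many agents prefer $\pi$ to $\pi'$. Then $\varepsilon\le\rho$. If the pair is not exceptional, then $\varepsilon<\rho$ or $\varepsilon\le\kappa_1$.*

*Proof of Lemma 4.* The case $\varepsilon=0$ is immediate. Otherwise, exchange the states if necessary so that $\varepsilon=\varepsilon_H$, and let $\bar\ell=\max\Lambda$. By Lemma 2(1) and Proposition 1,
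$$\varepsilon^i\le W_i(1,\bar\ell)\le R'_i(1,\bar\ell)\quad\text{for infinitely many }i.\tag{7}$$
Thus $\Lambda'\ne\emptyset$, and Lemma 3(1) gives $\varepsilon\le\rho$.

Suppose that $\varepsilon=\rho>\kappa_1$. We show that the pair is exceptional. If $\pi'$ were not two-sided, $\kappa_1$ would equal $\phi(0)$ or $\phi(1)$, and so would be at least $\rho$. Hence $\pi'$ is two-sided, and $\phi$ has a unique minimizer $t$. By (7) and Lemma 3(3), $t=0$, so $\rho=\varepsilon'_L$. If $\varepsilon_L$ also equaled $\varepsilon$, the same argument with the states exchanged would give $t=1$. Therefore $\varepsilon_L<\varepsilon_H=\rho=\varepsilon'_L$. ∎

*Proof of Theorem 1.* (1) Necessity follows from Proposition 1, as does sufficiency when $N=\infty$. Let $N<\infty$, and suppose that $W_j\le R'_j$ for $1\le j<N$. This also holds for $j=0$. Write any $i$ as $nN+j$ with $0\le j<N$. By Lemma 1(3) and (4),
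$$W_i\le\varepsilon^{nN}W_j\le\kappa_N^nR'_j\le R'_i.$$
Hence every agent prefers $\pi$.

(3) The first claim follows from Lemma 4. If $0<\varepsilon<\rho$, Lemma 3(2) gives
$$\varepsilon^k\le\kappa_k\quad\text{whenever}\quad k\ge\Big(\frac{\beta}{4\log(\rho/\varepsilon)}\Big)^2,\tag{8}$$
which proves the bound on $N$.

(2) Suppose that $\pi\succsim_S\pi'$. By Lemma 4, either $\varepsilon\le\kappa_1$, so that $N=1$, or $0<\varepsilon<\rho$, so that $N<\infty$ by part 3. The displayed conditions then hold with $k=N$. Conversely, they imply $N\le k$, and part 1 applies. ∎

*Proof of Corollary 1.* Here $N\le2$. By Theorem 1 and Proposition 1, $\pi\succsim_S\pi'$ holds exactly when agent 1 prefers $\pi$. By Blackwell's theorem, this is equivalent to $\pi\succsim_B\pi'$. ∎

*Proof of Corollary 2.* If $\pi'$ is not two-sided, then $\kappa_1$ equals $\phi(0)$ or $\phi(1)$, so $\rho\le\kappa_1$. The equivalence follows from parts 1 and 3 of Theorem 1.

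Let $\pi'$ be two-sided, and choose inconclusive signals $s,\tilde s$ with $P'(s)>Q'(s)$ and $P'(\tilde s)<Q'(\tilde s)$. Then
$$\min\{P'(s)P'(\tilde s),\,Q'(s)Q'(\tilde s)\}>Q'(s)P'(\tilde s).$$
One of the inequalities summed in Lemma 1(4) is thus strict, so $\kappa_2>\kappa_1^2$. Also $\kappa_2\le(\varepsilon')^2$.

Let $\pi$ draw from $\pi'$ with probability $\sqrt{\kappa_2}/\varepsilon'$ and otherwise reveal the state. Then $\pi\succsim_B\pi'$ and $\varepsilon=\sqrt{\kappa_2}>\kappa_1$. Corollary 1 gives $\pi\succsim_S\pi'$. ∎

### A.3 Proof of Theorem 2

*Proof of Theorem 2.* If $\Lambda=\emptyset$, then $\pi$ is full information and all claims are immediate. Assume $\Lambda\ne\emptyset$.

The function $y\mapsto R_1(1,y)$ vanishes at $0$, is affine between consecutive points of $\{0\}\cup\Lambda$, and is constant beyond $\max\Lambda$. The function $y\mapsto R'_i(1,y)$ is nonnegative, concave, and nondecreasing. Thus (2) implies $\varepsilon^{i-1}R_1\le R'_i$ everywhere. Since $W_i\le\varepsilon^{i-1}R_1$ by Lemma 1(3), agent $i$ prefers $\pi$.

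For the converse, it suffices to show that $W_i(1,\ell)\ge\varepsilon^{i-1}R_1(1,\ell)$ for $\ell\in\Lambda$ and $i\ge2$.

*Case (a).* Here $\ell=\varepsilon_H/\varepsilon_L$ and $R_1(1,\ell)=\varepsilon_H$. Both claims of Lemma 2(1) apply, so
$$W_i(1,\ell)\ge\max\{\varepsilon_H^i,\ell\varepsilon_L^i\}=\varepsilon^{i-1}\varepsilon_H.$$

*Case (b).* At $\ell=\max\Lambda$, we have $R_1(1,\ell)=\varepsilon$, and Lemma 2(1) gives $W_i(1,\ell)\ge\varepsilon^i$. At $\ell=\min\Lambda$, we have $R_1(1,\ell)=\ell\varepsilon$ and $W_i(1,\ell)\ge\ell\varepsilon^i$.

*Case (c).* Take $\gamma$ as in Lemma 2(2) at $(1,\ell)$. Because $\Lambda\subseteq[\varepsilon,1/\varepsilon]$, the pair $(P_\gamma(0),\ell Q_\gamma(0))$ satisfies the first hypothesis of Lemma 2(1), and $(P_\gamma(1),\ell Q_\gamma(1))$ satisfies the second. Hence
$$W_i(1,\ell)\ge\varepsilon^{i-1}\big[P_\gamma(0)+\ell Q_\gamma(1)\big]=\varepsilon^{i-1}R_1(1,\ell).$$

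The last sentence of the theorem follows from part 1 of Theorem 1. ∎

### A.4 Proofs of Theorem 3 and Proposition 2

*Proof of Theorem 3.* Under (d), we have $\varepsilon^k\le\kappa_k$ for all large $k$, either by $\kappa_k\ge\kappa_1^k$ or by (8). This gives (c). By Lemma 1(4) and Proposition 1, it also gives (a).

Clearly (a) implies (b). Under (c), $\varepsilon^{nN}\le\kappa_N^n\le\kappa_{nN}$ for all $n\ge1$, so (b) holds as well. Finally, (b) implies (d) by Lemma 4. ∎

*Proof of Proposition 2.* By Lemma 1(3) and inequality (4), $W_i(x,y)\le\rho^i\min\{x,y/\theta\}$. By monotonicity and homogeneity, $R'_i(x,y)\ge\min\{x,y/\theta\}R'_i(1,\theta)$. Using (5) with $t=0$, we see that agent $i$ prefers $\pi$ whenever
$$\mathbb E\min\{e^{Z_i},\theta\}\ge1.\tag{9}$$
This step does not use $d>0$.

Now $\mathbb EZ_i=id$ and $\operatorname{Var}Z_i\le i\beta^2/4$. For $i$ as in the statement, $\log\theta\le id/2$, so Chebyshev's inequality gives
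$$\Pr(Z_i<\log\theta)\le\frac{\beta^2}{id^2}\le1-\frac1\theta.$$
The left side of (9) is therefore at least $\theta\Pr(Z_i\ge\log\theta)\ge1$. ∎

From here on, we specify a structure by listing the pairs $(P(s),Q(s))$ of its inconclusive signals. The remaining probability in each state goes to a signal that is conclusive for that state.

**Example 2.** Let $\pi$ have the single inconclusive signal $(1/2,1/4)$, and let $\pi'$ have $(1/2,1/4)$ and $(1/8,1/4)$. Then $\phi(t)=(2^t+2^{-t})/4$, and the pair is exceptional with $\varepsilon=\rho=1/2$ and $\theta=2$. The sum $Z_i$ is a symmetric random walk with steps $\pm\log2$. Hence
$$\mathbb E\min\{e^{Z_i},2\}\ge2\Pr(Z_i>0)+\Pr(Z_i=0)=1.$$
By (9), $\pi\succsim_S\pi'$. However, $\kappa_i=\rho^i\,\mathbb E\min\{e^{Z_i},1\}<\varepsilon^i$ for all $i\ge1$, so $N=\infty$. ∎

### A.5 Proofs of Propositions 3 and 4

In both constructions, the probabilities of inconclusive signals are listed in units of a small number $c$. Losses of agent $i$, values of $R'_i$ and $\kappa_i$, and both sides of (2) are then measured in units of $c^i$.

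*Proof of Proposition 3.* Take $z\ge2$, to be chosen large, and put
$$v=z^{-k},\qquad b=\tfrac32\,2^{-k},\qquad g=\frac{1-b}{1+v}.$$
Let the inconclusive signals be
$$\pi:\ (gv,g),\ (b,b),\ (g,gv);\qquad\qquad\pi':\ (\tfrac12,z),\ ((2z)^{2k},v).$$
Choose $c\le v$ small enough that these define information structures. Then $\varepsilon_H=\varepsilon_L=c$ and $\Lambda=\{v,1,1/v\}$, so case (c) of Theorem 2 applies. Agent $i$ prefers $\pi$ exactly when
$$v\le R'_i(1,v),\qquad b+2gv\le\kappa_i,\qquad1\le R'_i(1,1/v).\tag{10}$$

Consider sequences of $i\le2k+1$ inconclusive signals of $\pi'$. Any such sequence that contains the second signal has likelihood ratio at least $1/v$. The remaining sequence has likelihood ratio below $1$. Therefore
$$R'_i(1,y)=2^{-i}+y\big[(z+v)^i-z^i\big]\qquad\text{for }1\le y\le1/v.\tag{11}$$

For $k+1\le i\le2k+1$, this gives $\kappa_i\ge ivz^{i-1}\ge1$. By Lemma 1(4), $\kappa_i\ge1$ for every $i\ge k+1$. In our units this says $\kappa_i\ge\varepsilon^i$, so all these agents prefer $\pi$.

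Now let $i\le k$. The first inequality in (10) holds because $R'_i(1,v)\ge\min\{2^{-i},vz^i\}\ge v$. The third holds because (11) gives $R'_i(1,1/v)\ge iz^{i-1}\ge1$. As $z\to\infty$,
$$\kappa_i\to2^{-i},\qquad b+2gv\to\tfrac32\,2^{-k}.$$
For large $z$, the second inequality thus holds for $i<k$ and fails for $i=k$. Also $\kappa_i<1$ for all $1\le i\le k$, so $N=k+1$. ∎

*Proof of Proposition 4.* Agent 1's loss in the test problem is $W_1=R_1$. This function is concave and homogeneous, hence superadditive. In the problem that defines $W_2(x,y)$, merging messages that recommend the same action therefore cannot lower the objective. So $W_2(x,y)$ is attained by an optimal strategy of agent 1 in the test problem, and it equals agent 2's loss in some equilibrium of that problem.

Thus (3) for all two-action problems implies $W_i\le R'_i$ for $i=1,2$. The first claim follows from Theorem 1.

For the second claim, let $c=10^{-6}$ and take the following inconclusive signals.

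| $\pi$ | $s_l$ | $s_m$ | $s_h$ |
|---|---|---|---|
| $H$ | 1 | 799 | 200 |
| $L$ | 100 | 799 | 2 |

| $\pi'$ | $s'_l$ | $s'_h$ |
|---|---|---|
| $H$ | 900 | 3000 |
| $L$ | 4920 | 1 |

Then $\varepsilon_H=1000c$, $\varepsilon_L=901c$, and $\Lambda=\{1/100,1,100\}\subset(\varepsilon,1/\varepsilon)$.

*Step 1: Losses under $\pi'$.* We have $3000(900/4920)^2>100$ and $3000(900/4920)^3>1$. Hence, as in (11),
$$R'_i(1,y)=900^i+y\,(4921^i-4920^i)$$
for $i\le3$ and $1\le y\le100$, and also for $i=4$ and $y=1$. This gives $\kappa_i<1000^i$ for $i=1,2,3$, while
$$\kappa_4\ge900^4+4\cdot4920^3>1000^4.$$
So $N=4$.

*Step 2: Two-action losses under $\pi$.* If one action is optimal in both states, all equilibrium losses are zero. Any other two-action problem has the same regrets as a test problem with some weights $x,y>0$. Fix an equilibrium, and let $\gamma$ be agent 1's strategy.

By Lemma 2(2) and $\Lambda\subset(\varepsilon,1/\varepsilon)$, on the equilibrium path agent 2 strictly prefers to copy agent 1 unless her own signal conclusively contradicts that action. Each act of copying moves the public belief further toward the copied action. Later agents therefore do the same until someone deviates and thereby reveals the state. Agent $i$'s loss is thus
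$$xP_\gamma(0)\,1000^{i-1}+yQ_\gamma(1)\,901^{i-1}.$$
This is largest when agent 1 breaks ties toward action $0$, in which case it equals
$$T_i(x,y)=1000^{i-1}\sum_{s:\,xP(s)\le yQ(s)}xP(s)\ +\ 901^{i-1}\sum_{s:\,xP(s)>yQ(s)}yQ(s).$$

*Step 3: $T_i\le R'_i$ for all $i$.* The function $T_i(1,\cdot)$ vanishes at $0$ and is right-continuous. It is affine between consecutive points of $\{0\}\cup\Lambda$, jumps upward at points of $\Lambda$, and is constant from $100$ on. Since $R'_i(1,\cdot)$ is concave and nondecreasing, it suffices to compare the two functions on $\Lambda$.

For $i\le3$ and $y=1/100$,
$$T_i(1,y)\le9.01\cdot1000^{i-1}\le\min\{900^i,4920^i/100\}\le R'_i(1,y).$$
The values at the other two points are as follows.

| $i$ | $T_i(1,1)$ | $R'_i(1,1)$ | $T_i(1,100)$ | $R'_i(1,100)$ |
|---|---|---|---|---|
| 1 | 802 | 901 | $10^3$ | 1,000 |
| 2 | 801,802 | 819,841 | $10^6$ | 1,794,100 |
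| 3 | 801,623,602 | 801,633,961 | $10^9$ | 7,992,396,100 |

Set $T_0=R'_0$. Then $T_i\le R'_i$ for $0\le i\le3$. Moreover, $T_{i+1}\le1000\,T_i$ for all $i\ge0$; for $i=0$ this is (4). If $T_i\le R'_i$, then Step 1 and Lemma 1(4) give
$$T_{i+4}\le1000^4\,T_i\le\kappa_4R'_i\le R'_{i+4}.$$
By induction, (3) holds for every two-action problem.

*Step 4: Three actions.* Take the test problem with weights $(1,1)$ and add a duplicate $1^*$ of action $1$. Let agent 1 play $1^*$ after the signal conclusive for $H$, play $1$ after $s_h$, and play $0$ otherwise. Let later agents choose optimally between $0$ and $1$, breaking ties toward $0$. This is an equilibrium.

Decompose agent 3's loss according to agent 1's action. Action $1^*$ contributes zero. Action $0$ starts a cascade as in Step 2 and contributes $800\cdot1000^2$. After action $1$, the continuation is the test problem with weights $(200,2)$, in which agent 3 moves second. It contributes
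$$T_2(200,2)=200\cdot1000+2\cdot801\cdot901=1{,}643{,}402.$$
Agent 3's total loss is $801{,}643{,}402$, which exceeds $R'_3(1,1)=801{,}633{,}961$. Hence (3) fails for this three-action problem. ∎
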